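# All-Purpose Mean Estimation over ℝ: Two-Point Conditions Characterize the Attainable High-Confidence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean estimator is expected to do many things at once: achieve sub-Gaussian error when the variance exists, achieve the right rate when only a lower moment exists, and tolerate corrupted samples. Lee, McKelvie, Song and Valiant (2025) showed that one estimator meets one such list of demands. We characterize which lists can be met at high confidence, including their leading constants.

A *specification* assigns an arbitrary error tolerance to every distribution with a finite mean, every number of adversarial corruptions up to $0.49n$, and every failure probability $\delta$. When $n$ and $\log\frac1\delta$ are at least $(C/\gamma)^6$, we prove:

(A) If every two requirements of a specification can be met together, then one estimator meets all of them, up to a slack $\gamma$. The slack changes $\log\frac1\delta$ by a factor $1+O(\gamma)$. It also replaces the tolerance for a distribution by the largest tolerance among distributions with the same mean and all tail probabilities within a factor $1\pm\gamma$. Up to the same slack, an explicit two-point inequality is necessary and sufficient.

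(B) A Sanov inequality holds with this slack, uniformly over all sample sizes and all distributions on ℝ with a finite mean.

We then show (C) that optimal sub-Gaussianity has a price. For estimators with the optimal constant $\sqrt2$, as $\delta$ and $\frac1n\log\frac1\delta$ tend to zero, the best constant under a $z^{\text{th}}$ moment lies between $4.15$ and $4.25$ in the limit $z\downarrow1$. Without the sub-Gaussian requirement, the constant $1$ is attainable in this limit. The results are information-theoretic, and we make no claim about running time.

## 1. Introduction

The best possible error for estimating a real mean from $n$ samples is now known, with its leading constant, under several individual assumptions on the distribution. A user rarely knows which assumption holds. This motivates *all-purpose* estimators, which carry many guarantees and need not be told which one is relevant. The leading example is the estimator of Lee and Valiant.

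Throughout, $L=\log\frac1\delta$ and $t=L/n$. We write $\mu$, $\sigma^2$ and $M_z=\mathbb E|X-\mu|^z$ for the mean, variance and central $z^{\text{th}}$ moment.

**Fact 1.1** (Lee & Valiant 2022; Lee et al. 2025). *There is an estimator, given only $\delta$ and the samples, for which each of the following error bounds holds with probability at least $1-\delta$. Here $o(1)\to0$ as $(t,\delta)\to(0,0)$, uniformly in the distribution.*

- *If $k\le L/24$ samples are adversarially corrupted, the error is at most $(\sqrt2+o(1))\,\sigma\sqrt t+222\,\sigma\sqrt{k/n}$.*
- *On clean samples and for $z\in(1,2)$, the error is at most $(1+o(1))\,2^{1-1/z}\,5.6^{2/z-1}M_z^{1/z}\,t^{1-1/z}$.*

The constant $\sqrt2$ is optimal. The other constants come from a detailed analysis of one algorithm, which does not reveal whether the problem forces them. A different list of demands, with other tail conditions or several confidence levels, would need a new analysis and perhaps a new algorithm. It might also be impossible to meet. The general question behind Fact 1.1 is therefore:

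*Which collections of error guarantees, with their leading constants, can a single mean estimator satisfy?*

There is one obvious obstruction. If two situations can produce the same data, then their tolerances must add up to at least the distance between their means. We show that at high confidence, and up to a vanishing slack, there is no other obstruction.

**(A)** Estimator 1 meets every specification that avoids the two-point obstruction, up to this slack. The specification may involve all distributions with a finite mean, all corruption levels up to $0.49n$, and all sufficiently small failure probabilities at once. It need not be convex, monotone or equivariant.

**(B)** With probability $1-\delta$, the empirical distribution is within relative entropy $(1+o(1))L/n$ of a distribution that has exactly the true mean, and all of whose tail probabilities are within a factor $1+o(1)$ of the true ones. The $o(1)$ depends only on $\delta$. This is the only concentration inequality that the analysis of Estimator 1 needs.

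**(C)** Questions about sharp constants reduce to inequalities between two distributions. The constant $\sqrt2$ follows from Cauchy–Schwarz. The constant $5.6$ can be lowered to $4.25$, but not below $4.15$, by an estimator that keeps the $\sqrt2$.

> **Estimator 1** (for a specification $\epsilon$)
>
> Inputs: samples $y\in\mathbb R^n$, and a tolerance $\epsilon(D,k,L)\in[0,\infty]$ for each distribution $D$, number of corruptions $k$ and confidence level $L$.
>
> 1. Call $(D,k,L)$ *plausible* if some $x\in\mathbb R^n$ differs from $y$ in at most $k$ coordinates and has an empirical distribution $P_x$ with $n\,\mathrm{KL}(P_x\|D)\le L$.
> 2. Intersect the intervals $[\mu(D)-\epsilon(D,k,L),\ \mu(D)+\epsilon(D,k,L)]$ over all plausible triples.
> 3. Output the point of the intersection closest to the sample mean.

## 2. Our Results at a Glance

### 2.1. The two-point characterization

Fix $n$, and let $\mathcal P_1$ be the set of distributions on ℝ with a finite mean.

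**Definition 2.1** (Scenarios and specifications). A *scenario* is a triple $(D,k,L)$ with $D\in\mathcal P_1$, an integer $0\le k\le0.49n$, and $L>0$. An estimator $\hat\mu:\mathbb R^n\to\mathbb R$ has *error at most $a$* in this scenario if there is a Borel set $G$ with $D^n(G)\ge1-e^{-L}$ such that $|\hat\mu(y)-\mu(D)|\le a$ whenever $y$ differs from some $x\in G$ in at most $k$ coordinates. A *specification* is any function $\epsilon$ from scenarios to $[0,\infty]$.

This is the strong contamination model. The value $\infty$ means that nothing is required in that scenario.

**Definition 2.2** (Two-point condition). Scenarios $s_j=(D_j,k_j,L_j)$, $j=1,2$, are *confusable* if there are distributions $P_1,P_2$ with
$$n\,\mathrm{KL}(P_1\|D_1)\le L_1,\qquad n\,\mathrm{KL}(P_2\|D_2)\le L_2,\qquad n\,\mathrm{TV}(P_1,P_2)\le k_1+k_2 .$$
A specification satisfies the *two-point condition* if $|\mu(D_1)-\mu(D_2)|\le\epsilon(s_1)+\epsilon(s_2)$ for all confusable $s_1,s_2$.

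**Definition 2.3** (Tail neighborhood). $N_\gamma(D)$ is the set of distributions $D'$ with $\mu(D')=\mu(D)$ and
$$(1-\gamma)D(J)\le D'(J)\le(1+\gamma)D(J)\quad\text{for every half-line }J .$$

These neighborhoods are small. Let $f\ge0$ vanish at $0$ and be monotone on each side of $0$. Integrating over its level sets gives
$$(1-\gamma)\,\mathbb E_Df(X-\mu)\le\mathbb E_{D'}f(X-\mu)\le(1+\gamma)\,\mathbb E_Df(X-\mu).\tag{1}$$
Thus all central absolute moments, weak moments and Orlicz norms are preserved simultaneously, within a factor $1\pm\gamma$.

**Theorem 2.4.** *There is an absolute constant $C_0$ such that the following hold for all $\gamma\in(0,\frac12]$, with $L_\gamma=(C_0/\gamma)^6$.*

*(i) If $\epsilon$ satisfies the two-point condition, then Estimator 1 is well defined. In every scenario $(D,k,L)$ with $L\ge L_\gamma$, its error is at most*
$$\sup_{D'\in N_\gamma(D)}\epsilon\big(D',k,(1+\gamma)L\big).$$

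*(ii) Let $(D_1,k_1,L_1)$ and $(D_2,k_2,L_2)$ be confusable, with $n,L_1,L_2\ge L_\gamma$. If an estimator has error at most $a_j$ in scenario $(D_j,k_j,(1+\gamma)L_j)$ for both $j$, then $|\mu(D_1)-\mu(D_2)|\le a_1+a_2$.*

Combining the two parts removes all reference to divergences.

**Corollary 2.5.** *Let $n\ge L_\gamma$ and let $\epsilon$ be any specification. Suppose that for every two scenarios, some estimator has error at most $\epsilon$ in both. Then a single estimator has error at most*
$$\sup_{D'\in N_\gamma(D)}\epsilon\big(D',k,(1+\gamma)^2L\big)$$
*in every scenario $(D,k,L)$ with $L\ge L_\gamma$.*

Theorem 2.4 also identifies optimal constants. Let $n\ge L_\gamma$. Suppose that $\epsilon$ makes demands only at levels $L\ge2L_\gamma$, and grows by at most a factor $1+\gamma$ within each $N_\gamma(D)$. By (1), the latter holds for the bounds of Fact 1.1 and for their minimum. Let $\Lambda$ be the infimum of the multipliers for which $\Lambda\epsilon$ satisfies the two-point condition. Then the tolerances $(1+\gamma)\Lambda\epsilon$ are attainable with failure probabilities $\delta^{1/(1+\gamma)}$, and no multiplier below $\Lambda$ is attainable with failure probabilities $\delta^{1+\gamma}$.

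Some neighborhood is necessary in these statements.

**Example 2.6.** Take a prime $q$ much larger than $n$, and identify the points of $\mathbb F_q^2$ with distinct powers of $2$. For each polynomial of degree at most $n$, consider the uniform distribution on its graph. These distributions have distinct means. Two graphs share at most $n$ points, so any two of the distributions admit an estimator with zero error and failure probability at most $(n/q)^n$. Yet $n$ samples leave at least $q$ equally likely polynomials. Every estimator therefore has zero error with probability at most $1/q$ on some member of the family.

### 2.2. A uniform Sanov inequality

For a continuous distribution $D$, the divergence $\mathrm{KL}(P_X\|D)$ is infinite. Moving $D$ within its tail neighborhood brings it down to the value that Sanov's theorem suggests.

**Theorem 2.7.** *Let $\gamma\in(0,\frac12]$, $L\ge L_\gamma$, $n\ge1$ and $D\in\mathcal P_1$. The set*
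$$G=\big\{x\in\mathbb R^n:\ n\,\mathrm{KL}(P_x\|D')\le(1+\gamma)L\ \text{ for some }D'\in N_\gamma(D)\big\}$$
*is closed, and $D^n(G)\ge1-e^{-L}$.*

No term grows with $n$. The theorem therefore applies when $\delta$ is a fixed small number and $n\to\infty$, as well as when $\delta$ is exponentially small.

### 2.3. Sharp constants under moment assumptions

The first consequence recovers the Lee–Valiant constant and removes the restriction $t\to0$.

**Corollary 2.8.** *For $L\ge L_\gamma$, an estimator depending only on $n,L,\gamma$ has error at most $\sigma\sqrt{(1+\gamma)(e^{2(1+\gamma)t}-1)}$ in every scenario $(D,0,L)$. If $n\ge L_\gamma$ and $L\ge2L_\gamma$, then no estimator has error at most $a\sigma$ in all these scenarios for any $a<\sqrt{e^{2t/(1+\gamma)}-1}$.*

Next we combine the two parts of Fact 1.1 into one bound. With $c=4.25$, define
$$\omega_t(D)=\inf\Big\{a>0:\ \mathbb E_D\min\Big(\frac{2t(X-\mu)^2}{a^2},\ \frac{c|X-\mu|}{a}\Big)\le1\Big\}.$$
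This is finite on all of $\mathcal P_1$. Since $\min(u,v)\le u^{z-1}v^{2-z}$, for every $z\in(1,2]$ we have
$$\omega_t(D)\le2^{1-1/z}\,4.25^{2/z-1}M_z^{1/z}\,t^{1-1/z}.$$
At $z=2$ the right side is $\sigma\sqrt{2t}$.

**Theorem 2.9.** *Suppose $1/L$ and $t$ are below a small absolute constant. An estimator depending only on $n$ and $L$ has error at most*
$$\Big(1+O\big(L^{-1/6}+t^{1/4}+k/L\big)\Big)\,\omega_t(D)$$
*in every scenario $(D,k,L)$ with $k\le L/24$. The implied constant is absolute.*

The relative cost of corruption here is of order $k/L$, whereas in Fact 1.1 it is of order $\sqrt{k/L}$. The constant $4.25$ is nearly forced.

**Theorem 2.10.** *There are $\zeta>0$ and $z_0>1$ with the following property. Fix $z\in(1,z_0)$, and let $1/L$ and $t$ be sufficiently small in terms of $z$. Then no estimator has error at most*
$$\min\big\{(\sqrt2+\zeta)\,\sigma\sqrt t,\ \ 4.15\,M_z^{1/z}\,t^{1-1/z}\big\}$$
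*in every scenario $(D,0,L)$.*

This loss is caused by the demand for $\sqrt2$. If that demand is relaxed, the constant tends to $1$ as $z\downarrow1$, even when both $z$ and $M_z$ are unknown.

**Proposition 2.11.** *As $(t,\delta)\to(0,0)$, an estimator depending only on $n$ and $L$ has error at most $(1+o(1))\inf_{z\in(1,2]}M_z^{1/z}(8t)^{1-1/z}$ in every scenario $(D,0,L)$.*

## 3. Related Work

**Mean estimation with sharp constants.** Catoni (2012) obtained the constant $\sqrt2$ with known variance or bounded kurtosis, and Lee & Valiant (2022) removed these assumptions. Bubeck et al. (2013) and Devroye et al. (2016) determined the low moment rates up to constants. For a prescribed moment class, van Parys & Zwart (2026) identify the optimal error exponent with a two-point Hellinger exponent, and obtain sharp constants under a given variance or low moment bound. Our starting point is Lee et al. (2025), who ask for many guarantees from one estimator. The interpolation between $z=1$ and $z=2$ built into $\omega_t$ comes from their analysis.

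**Two-point bounds.** For linear functionals over one convex class, two-point bounds are tight up to constants (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). The constant tends to one at high confidence in the observation schemes of Juditsky & Nemirovski (2009). Cai & Low (2005) describe adaptation between convex classes in Gaussian models through a between-class modulus, up to constants. Dang et al. (2023) use the two-point obstruction to prove instance-dependent lower bounds for the mean, and match one error function up to constants. Theorem 2.4 shows that this obstruction is the only one for arbitrary error functions, up to its stated slack. In contrast, Compton & Valiant (2025) show that two-point rates are unattainable in some location problems with shape constraints. Such constraints are not preserved within $N_\gamma(D)$.

**Empirical likelihood.** Step 1 of Estimator 1 is an empirical likelihood test (Owen, 1988). Optimality of such tests in the large deviation limit goes back to Hoeffding (1965). Zeitouni & Gutman (1991) handle continuous distributions by smoothing, and Kitamura & Otsu (2005) treat estimation. These results fix $t$ and let $n\to\infty$. Finite-sample versions for a given moment constraint appear in the bandit literature (Agrawal et al., 2021). Our proof of Theorem 2.7 combines conditioning on the bad event, as in Csiszár (1984) and Marton (1986), with truncated importance weights (Ionides, 2008).

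## 4. The Two-Point Characterization

In this section we derive Theorem 2.4 from Theorem 2.7 and a change of measure lemma.

*Proof of Theorem 2.4(i).* Let two scenarios be plausible for $y$, with witnesses $x$ and $x'$. The witnesses differ in at most $k_1+k_2$ coordinates, so $P_x$ and $P_{x'}$ show that the scenarios are confusable. By the two-point condition, their intervals intersect. Hence every left endpoint in Step 2 is at most every right endpoint, and the intersection is a nonempty closed interval.

Now fix $(D,k,L)$ with $L\ge L_\gamma$, and let $G$ be the set from Theorem 2.7. Suppose $y$ differs from $x\in G$ in at most $k$ coordinates. Then $(D',k,(1+\gamma)L)$ is plausible for some $D'\in N_\gamma(D)$. Since $\mu(D')=\mu(D)$, the output is within $\epsilon(D',k,(1+\gamma)L)$ of $\mu(D)$. ∎

The good set $G$ does not depend on the specification, so there is no union bound over requirements. Definition 2.1 does not ask for measurability of $\hat\mu$. If $\epsilon$ is Borel, the endpoints in Step 2 are a supremum and an infimum over a Borel family, and Estimator 1 is universally measurable.

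For the converse we need a lower bound whose slack in each exponent is small relative to that exponent, even when $L_1$, $L_2$ and $k$ have very different sizes.

**Lemma 4.1.** *Let $(D_j,k_j,L_j)$, $j=1,2$, be confusable, with $n,L_1,L_2\ge L_\gamma$. If $G_1,G_2$ are Borel sets with $D_j^n(G_j)\ge1-e^{-(1+\gamma)L_j}$, then some $x\in G_1$ and $x'\in G_2$ differ in at most $k_1+k_2$ coordinates.*

The proof is in Appendix A.

*Proof of Theorem 2.4(ii).* Apply Lemma 4.1 to the two good sets of the estimator. Some $y$ differs from $x$ in at most $k_1$ coordinates and from $x'$ in at most $k_2$. Then $\hat\mu(y)$ is within $a_j$ of $\mu(D_j)$ for both $j$. ∎

*Proof of Corollary 2.5.* Put $\epsilon'(D,k,L)=\epsilon(D,k,(1+\gamma)L)$ for $L\ge L_\gamma$, and $\epsilon'=\infty$ otherwise. By part (ii), $\epsilon'$ satisfies the two-point condition. Apply part (i) to $\epsilon'$. ∎

## 5. A Uniform Sanov Inequality

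Here we outline the proof of Theorem 2.7. The complete argument is in Appendix B.

Suppose the complement of $G$ has probability greater than $e^{-L}$, and draw the sample conditioned on it. Let $g_i$ be the density of the $i^{\text{th}}$ sample given the earlier ones, relative to the unconditioned law. Give that sample the weight $1/(ng_i)$. The product of the $g_i$ is at most $e^L$, so the logarithmic cost of these weights is at most $L$. The weights also undo the conditioning, so the reweighted sample looks like a typical sample from $D$. This suggests a distribution $D'$ that places the sample in $G$, which would be a contradiction.

Two corrections are needed.

1. Even a typical sample has the wrong extreme tails. We cap the weights, more severely toward the extremes, and replace the expected lost mass by the corresponding part of $D$. The result differs from $D$ by a martingale. The cap decays fast enough to control every tail in ratio, and slowly enough to cost only $o(L)$.

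2. The mean must be preserved exactly, with no moment assumption beyond the first. We restore it by a small bounded tilt, at a scale determined by $D$ and $L/n$.

## 6. Finite and Infinite Variance Distributions

Each result in this section now reduces to a calculation with two distributions. Write $\mu_j=\mu(D_j)$ and $\Delta=\mu_1-\mu_2$. Let $f_j$ be densities with respect to a common measure, and put $\rho=\int\sqrt{f_1f_2}$. If $(D_1,0,L)$ and $(D_2,0,L)$ are confusable, then $P_1=P_2=P$, and Jensen's inequality gives
$$-2\log\rho\le\mathrm{KL}(P\|D_1)+\mathrm{KL}(P\|D_2)\le2t.\tag{2}$$

### 6.1. Finite variance

*Proof of Corollary 2.8.* We use an inequality of Nishiyama (2020), whose short proof we include. By Cauchy–Schwarz,
$$\Big|\int(x-\mu_1)\sqrt{f_1f_2}\Big|=\Big|\int(x-\mu_1)\sqrt{f_1}\,\big(\sqrt{f_2}-\rho\sqrt{f_1}\big)\Big|\le\sigma_1\sqrt{1-\rho^2},$$
and likewise with the indices exchanged. Subtracting gives $\rho|\Delta|\le(\sigma_1+\sigma_2)\sqrt{1-\rho^2}$.

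By (2), the specification that demands $\sigma\sqrt{e^{2t}-1}$ on clean data at a single level $L$, and nothing else, satisfies the two-point condition. Use this specification at level $(1+\gamma)L$, and apply Theorem 2.4(i) and (1).

For the lower bound, take the distributions on $\{-1,1\}$ with means $\pm m$, and let $P$ be uniform. Both divergences equal $-\frac12\log(1-m^2)$. Setting this equal to $t/(1+\gamma)$ gives $m/\sigma=\sqrt{e^{2t/(1+\gamma)}-1}$, and Theorem 2.4(ii) applies. ∎

### 6.2. Low moments without the constant $\sqrt2$

*Proof of Proposition 2.11.* By (2), $\int(\sqrt{f_1}-\sqrt{f_2})^2\le2t$ and $\int\min(f_1,f_2)\ge1-\sqrt{2t}$. Put $v=(1-f_2/f_1)_+$, so that $\min(f_1,f_2)=(1-v)f_1$. Then $0\le v\le1$ and $\int v^2f_1\le4\int(\sqrt{f_1}-\sqrt{f_2})^2\le8t$. For every $z\in(1,2]$, Hölder's inequality gives
$$\Big|\int(x-\mu_1)\min(f_1,f_2)\Big|=\Big|\int(x-\mu_1)\,vf_1\Big|\le M_z(D_1)^{1/z}(8t)^{1-1/z}.$$
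The same holds for $D_2$, with its own choice of $z$. Subtracting shows that the tolerance $(1-\sqrt{2t})^{-1}\inf_zM_z^{1/z}(8t)^{1-1/z}$ satisfies the two-point condition. Conclude as in Section 6.1, with $\gamma=C_0L^{-1/6}$. ∎

### 6.3. The price of optimal sub-Gaussianity

*Proof of Theorem 2.10.* Let $D_1$, $D_2$ and $P$ be Bernoulli distributions with parameters $mt$, $qt$ and $gt$, where
$$m=2.404,\qquad q=0.0409,\qquad g=0.58 .$$
As $t\to0$,
$$\frac{\mathrm{KL}(P\|D_1)}t\to g\log\frac gm-g+m<0.9994,\qquad\frac{\mathrm{KL}(P\|D_2)}t\to g\log\frac gq-g+q<0.9994 .$$
For small $t$, the two distributions are therefore confusable at level $0.9995L$. By Theorem 2.4(ii) with $\gamma=1/2000$, their tolerances at level $L$ must add up to at least $(m-q)t=2.3631\,t$.

We have $\sigma(D_1)^2\le mt$, and $M_z(D_2)=(1+o(1))qt$ for fixed $z>1$. The stated tolerances thus add up to at most
$$\big((\sqrt2+\zeta)\sqrt m+4.15\,q^{1/z}+o(1)\big)\,t .$$
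Since $\sqrt{2m}+4.15\,q<2.3625$, this is too small when $\zeta$ and $z-1$ are small. ∎

The upper bound rests on the following inequality, proved in Appendix C.

**Lemma 6.1.** *There is an absolute constant $C$ such that, for all sufficiently small $t=L/n$ and all confusable $(D_1,k_1,L)$, $(D_2,k_2,L)$ with $k_1,k_2\le L/24$,*
$$|\mu_1-\mu_2|\le\sum_{j=1,2}\big(1+Ct^{1/4}+Ck_j/L\big)\,\omega_t(D_j).$$

*Proof of Theorem 2.9.* Take $\gamma=C_0L^{-1/6}$. Lemma 6.1, applied at level $(1+\gamma)L$, gives a specification that satisfies the two-point condition. By (1), $\omega_{(1+\gamma)t}(D')\le(1+\gamma)\,\omega_t(D)$ for all $D'\in N_\gamma(D)$. Apply Theorem 2.4(i). ∎

## A. Remaining Proofs of Section 4

*Proof of Lemma 4.1.* Put $k=k_1+k_2\le0.98n$, $t_j=L_j/n$ and $\theta=\gamma^2/1024$. All the size conditions below hold once $C_0$ is large enough.

Let $P_1,P_2$ witness confusability, and couple $Y_1\sim P_1$ with $Y_2\sim P_2$ so that $\mathbb P(Y_1\ne Y_2)\le k/n$. Let $Z_j=\log\frac{dP_j}{dD_j}(Y_j)$. Then $\mathbb EZ_j\le t_j$ and $\mathbb Ee^{-Z_j}\le1$. Hence $\mathbb Ef(Z_j)\le t_j$, where
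$$f(z)=z+e^{-z}-1=z^2\int_0^1(1-s)e^{-sz}\,ds\ \ge0 .$$

**Truncation.** Put $\tau_j=\theta L_j\ge2$, so that $f(\tau_j)\ge\tau_j/2$. Since $f(z)/z^2$ is decreasing, we have $z^2\le2f(z)$ for $z\le0$, and $z^2\le2\tau_jf(z)$ for $z\le\tau_j$.

Let $\Gamma=\{Z_1\le\tau_1,\ Z_2\le\tau_2\}$ and $p=\mathbb P(\Gamma^c)$. Markov's inequality for $f(Z_j)$ gives $p\le4/(\theta n)$. Applying Cauchy–Schwarz to the negative part of $Z_j$ on $\Gamma^c$ gives the first of the bounds
$$\mathbb E[Z_j;\Gamma]\le t_j+\sqrt{2t_jp},\qquad\mathbb E[Z_j^2;\Gamma]\le2\tau_jt_j .$$

Draw $n$ independent copies of $(Y_1,Y_2)$, and let $S_j$ be the sum of the corresponding copies of $Z_j$. Condition for now on all $n$ copies lying in $\Gamma$, which keeps them independent. Then $S_j$ has mean at most
$$\frac{L_j+\sqrt{8L_j/\theta}}{1-p}\le(1+\gamma/4)L_j$$
and variance at most $4\theta L_j^2$. By Chebyshev's inequality, $S_j>(1+\gamma/2)L_j$ with conditional probability at most $64\theta/\gamma^2=1/16$.

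**Number of disagreements.** Under the same conditioning, the number of copies with $Y_1\ne Y_2$ is stochastically dominated by $\mathrm{Bin}(n,q/(1-p))$, where $q=k/n$. If $k=0$, this number is zero. Otherwise, bounding relative entropy by $\chi^2$-divergence in each coordinate gives
$$\mathrm{KL}\Big(\mathrm{Bin}\big(n,\tfrac q{1-p}\big)\,\Big\|\,\mathrm{Bin}(n,q)\Big)\le\frac{np^2}{(1-p)^2}\cdot\frac q{1-q}=O\Big(\frac1{\theta^2n}\Big).$$
By Pinsker's inequality, the two binomials are within $1/8$ in total variation. A binomial with an integer mean has that mean as a median (Jogdeo & Samuels, 1968). So there are at most $k$ disagreements with conditional probability at least $3/8$.

**Change of measure.** Let $E$ be the event that there are at most $k$ disagreements and that $S_j\le(1+\gamma/2)L_j$ for both $j$. Removing the conditioning,
$$\mathbb P(E)\ge\tfrac14(1-p)^n\ge\tfrac14e^{-8/\theta}.$$
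The likelihood ratio of $P_j^n$ to $D_j^n$ is $e^{S_j}$. Thus the probability that $E$ holds and the $j^{\text{th}}$ sample lies outside $G_j$ is at most
$$e^{(1+\gamma/2)L_j}D_j^n(G_j^c)\le e^{-\gamma L_j/2}<\tfrac18e^{-8/\theta}.$$
Some outcome in $E$ therefore has its first sample in $G_1$ and its second in $G_2$. ∎

## B. Remaining Proofs of Section 5

We prove Theorem 2.7. The set $N_\gamma(D)$ is uniformly integrable and weakly closed, hence weakly compact. Relative entropy is jointly weakly lower semicontinuous, and $x\mapsto P_x$ is weakly continuous. It follows that $G$ is closed.

The probability bound is trivial for a point mass. So assume that $D$ is not a point mass, and translate it so that $\mu(D)=0$. Put $\theta=\gamma/C_1\le1/10$ for a large absolute constant $C_1$, and then take $C_0$ large enough that $\theta^6L$ exceeds a large absolute constant. The implied constants below do not depend on $C_0$ or $C_1$.

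Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $Q$ be the quantile function of $D$. For a measure $R$, write $R\varphi=\int\varphi\,dR$.

### B.1. Conditioning and reweighting

Suppose for contradiction that $D^n(G^c)>e^{-L}$. Draw $U=(U_1,\dots,U_n)$ from $\lambda^n$ conditioned on $(Q(U_1),\dots,Q(U_n))\notin G$. Probabilities and expectations refer to this law unless stated otherwise. The $U_i$ are almost surely distinct.

Let $g_i$ be the conditional density of $U_i$ given $U_1,\dots,U_{i-1}$. Then $\prod_ig_i(U_i)=1/D^n(G^c)$ almost surely. With $h(g)=g\log g-g+1\ge0$, taking logarithms and then expectations gives
$$\sum_i\log g_i(U_i)\le L,\qquad\sum_i\mathbb E\,\lambda\big(h(g_i)\big)\le L.\tag{3}$$

Put $\kappa=\theta^2L$, and define the cap $W$ and the weights $w_i$ by
$$m(v)=\min\Big\{\frac1\theta,\ \Big(\frac{nv}\kappa\Big)^{1+\theta}\Big\},\qquad W(u)=m\big(\min(u,1-u)\big),\qquad w_i=\min\Big(\frac1{g_i},\,W\Big).$$
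The extreme region $T=\{W<1/\theta\}$ satisfies $n\lambda(T)\le2\kappa/\theta=2\theta L$. Define the random measure
$$R=\frac1n\sum_{i=1}^n\Big[w_i(U_i)\,\delta_{U_i}+(1-w_ig_i)\,\lambda\Big],$$
where $\delta_u$ is the unit mass at $u$. This measure is nonnegative because $w_ig_i\le1$. For every bounded measurable $\varphi$,
$$n(R\varphi-\lambda\varphi)=\sum_i\big[w_i(U_i)\varphi(U_i)-\lambda(w_ig_i\varphi)\big]$$
is a sum of martingale differences. Since $w_i^2g_i\le W$,
$$\mathbb E(R\varphi-\lambda\varphi)^2\le\frac1n\lambda(W\varphi^2).\tag{4}$$

We also fix the function used to correct the mean. If $n\lambda(Q\ne0)>L$, let $\psi$ be $Q/b$ clipped to $[-1,1]$, where $b>0$ is chosen by continuity so that $n\lambda(\psi^2)=L$. Otherwise let $\psi=\operatorname{sign}Q$. In both cases, $|\psi|\le1$ and $n\lambda(\psi^2)\le L$.

### B.2. Four estimates

**Lemma B.1.** *Each of the following holds with probability at least $0.9$.*

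*(a) $|R(J)-\lambda(J)|\le3\theta\lambda(J)$ for every subinterval $J$ of $(0,1)$ with an endpoint at $0$ or $1$.*

*(b) $-\sum_i\log w_i(U_i)\le(1+60\theta)L$.*

*(c) $n|R1-1|\le\theta L$ and $n|R\psi-\lambda\psi|\le\theta L$.*

*(d) $|\sum_i\psi(U_i)-n\lambda\psi|\le3L$ and $\sum_i\psi(U_i)^2\le4L$.*

*Proof.* (a) For $j\ge0$, put $v_j=(1+\theta)^{-j}$ and $y_j=nv_j/\kappa$. Let $J$ be $(0,v_j)$ or $(1-v_j,1)$. On $J$ we have $W\le m(v_j)$. By (4) and Chebyshev's inequality,
$$\mathbb P\big(|R(J)-v_j|>\theta v_j\big)\le\frac{m(v_j)}{\theta^2nv_j}=\frac1{\theta^2\kappa}\min\Big\{\frac1{\theta y_j},\ y_j^\theta\Big\}.$$
Use the first entry of the minimum when $y_j\ge1$, and the second when $y_j<1$. Each geometric series sums to at most $2/\theta^2$. The total failure probability over both ends is therefore at most $8/(\theta^6L)$.

Off this event, monotonicity gives $\frac{1-\theta}{1+\theta}\le R(J)/\lambda(J)\le(1+\theta)^2$ for all nonempty $J$ in the statement. This implies (a).

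(b) We have $-\log w_i=\log g_i+\log_+\frac1{Wg_i}$. We claim that for all $g\ge0$,
$$g\log_+\frac1{Wg}\le2\theta\,h(g)+W^{-1/(1+2\theta)}\,\mathbf 1_T.\tag{5}$$
Outside $T$ we have $W=1/\theta$. There the left side is at most $\theta/e$, and it vanishes unless $g<\theta$, in which case $h(g)\ge1/2$.

On $T$, apply the identity $\max_g(Ag-Bg\log g)=Be^{A/B-1}$ with $A=\log\frac1W+2\theta$ and $B=1+2\theta$. It gives
$$g\log\frac1{Wg}-2\theta h(g)\le(1+2\theta)\,e^{-1/(1+2\theta)}\,W^{-1/(1+2\theta)}\le W^{-1/(1+2\theta)} .$$
This proves (5). Moreover,
$$n\int_TW^{-1/(1+2\theta)}\,d\lambda\le2\kappa\int_0^{1/\theta}y^{-\frac{1+\theta}{1+2\theta}}\,dy\le\frac{4\kappa}\theta=4\theta L .$$
By (3), the nonnegative sum $\sum_i\log_+\frac1{W(U_i)g_i(U_i)}$ has expectation at most $6\theta L$. Markov's inequality and the first part of (3) give (b).

(c) We claim that
$$(w_i-1)^2g_i\le\frac2\theta\big(h(g_i)+\mathbf 1_T\big).$$
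There are three cases.

- Outside $T$ with $g_i\ge\theta$, the left side is $(g_i-1)^2/g_i$, and we use $h(g)\ge(g-1)^2/(2\max(g,1))$.
- Outside $T$ with $g_i<\theta$, the left side is at most $1/\theta$, and $h(g_i)\ge1/2$.
- On $T$, the left side is at most $w_i^2g_i+g_i\le1/\theta+h(g_i)+2$.

The conditional variance of $w_i(U_i)$ is at most $\lambda((w_i-1)^2g_i)$. Summing over $i$ gives $n^2\,\mathbb E(R1-1)^2\le2L/\theta+4L$. Also, (4) gives $n^2\,\mathbb E(R\psi-\lambda\psi)^2\le L/\theta$. By Chebyshev's inequality, (c) fails with probability $O(1/(\theta^3L))$.

(d) Let $\varphi$ be one of $\psi,-\psi,\psi^2$. Under the unconditioned law $\lambda^n$, the inequality $e^\varphi\le1+\varphi+\varphi^2$ gives
$$\mathbb E\exp\Big(\sum_i\varphi(U_i)-n\lambda\varphi\Big)\le e^{n\lambda(\varphi^2)}\le e^L .$$
So $\sum_i\varphi(U_i)-n\lambda\varphi>3L$ with probability at most $e^{-2L}$. Conditioning multiplies this probability by at most $e^L$. Hence (d) fails with probability at most $3e^{-L}$. ∎

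### B.3. Proof of Theorem 2.7

Fix an outcome that satisfies all four parts of Lemma B.1 and the almost sure properties above. Integrating part (a) over level sets gives
$$|R\varphi-\lambda\varphi|\le3\theta\,\lambda\varphi\tag{6}$$
for every nonnegative monotone integrable $\varphi$, and hence for sums of such functions.

**Restoring the mean.** We first show that $|RQ|\le3\theta\,\lambda(Q\psi)$. Recall that $\lambda Q=0$. If $\psi=\operatorname{sign}Q$, this follows from (6) applied to the positive and negative parts of $Q$.

In the other case, put $Y=Q/b$. Then
$$Y=\psi+(Y-1)_+-(-Y-1)_+,\qquad Y\psi=\psi^2+(|Y|-1)_+ .$$
By part (c), inequality (6) and $\lambda(\psi^2)=L/n$,
$$|RY|\le\theta\,\lambda(\psi^2)+3\theta\,\lambda\big((|Y|-1)_+\big)\le3\theta\,\lambda(Y\psi).$$

In both cases, $Q\psi$ is a sum of two nonnegative monotone functions, so $R(Q\psi)\ge(1-3\theta)\lambda(Q\psi)>0$. Therefore $\tau=-RQ/R(Q\psi)$ satisfies $|\tau|\le5\theta$. Define the probability measure
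$$R'=\frac{(1+\tau\psi)R}Z,\qquad Z=R1+\tau R\psi,$$
and let $D'$ be the law of $Q$ under $R'$.

By the choice of $\tau$, we have $\mu(D')=0$. The preimage of a half-line under $Q$ is an interval as in part (a). Also, $1+\tau\psi$ and $Z$ are both $1+O(\theta)$. Hence $D'\in N_\gamma(D)$ when $C_1$ is large enough.

**Bounding the divergence.** Let $x=(Q(U_1),\dots,Q(U_n))$. We use the data processing inequality, then $\log Z\le Z-1$ and $-\log(1+s)\le-s+s^2$ for $|s|\le\frac12$:
$$\begin{aligned}
n\,\mathrm{KL}(P_x\|D')&\le n\,\mathrm{KL}(P_U\|R')\\
&=-\sum_i\log w_i(U_i)-\sum_i\log\big(1+\tau\psi(U_i)\big)+n\log Z\\
&\le(1+60\theta)L+n(R1-1)+\tau\Big(nR\psi-\sum_i\psi(U_i)\Big)+\tau^2\sum_i\psi(U_i)^2 .
\end{aligned}$$
By parts (c) and (d), this is at most $(1+O(\theta))L\le(1+\gamma)L$. So $x\in G$, which contradicts the conditioning. ∎

## C. Remaining Proofs of Section 6

We prove Lemma 6.1. Take any $a_j>\omega_t(D_j)$. It suffices to prove the inequality with $a_j$ in place of $\omega_t(D_j)$.

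By relabeling, scaling and reflecting, assume that $a_1=2t$, that $a_2=2tr$ with $0<r\le1$, and that $\Delta=\mu_1-\mu_2\ge0$. Write $X_j=X-\mu_j$. The definition of $\omega_t$ gives
$$\mathbb E_{D_1}\min(X_1^2,\,c|X_1|)\le2t,\qquad\mathbb E_{D_2}\min(X_2^2/r,\,c|X_2|)\le2tr.\tag{7}$$

### C.1. A separating function

Following Catoni (2012), we place a monotone function between two logarithmic bounds. Put
$$\varphi_1(x)=\tfrac12\min(x^2,c|x|),\qquad\varphi_2(x)=\min(\alpha x^2,\beta|x|),$$
$$\ell(x)=-K_1\log\Big(1+\frac{\varphi_1(x)-x}{K_1}\Big),\qquad u(x)=K_2\log\Big(1+\frac{\varphi_2(x)+x}{K_2}\Big).$$
The parameters are given in the table. Its last column is $B=K_1+K_2+1+2r\max(\alpha r,\beta/c)$.

| Case | Range of $r$ | $K_1$ | $K_2$ | $\alpha$ | $\beta$ | $B$ |
|---|---|---|---|---|---|---|
| I | $[\frac{10}{49},1]$ | $\frac{1+r}2$ | $\frac{1+r}2$ | $\frac1{2r}$ | $\frac c2$ | $2+2r$ |
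| II | $[\frac1{5000},\frac{10}{49})$ | $\frac23$ | $\frac13$ | $4.9$ | $c$ | $2+2r$ |
| III | $(0,\frac1{5000})$ | $0.55$ | $0.275$ | $150$ | $150$ | at most $1.84$ |

In all cases, $\varphi_1(x)-x$ attains its minimum $-\frac12$ at $x=1$, and $\varphi_2(x)+x$ attains its minimum $-\frac1{4\alpha}$ at $x_0=-\frac1{2\alpha}$. Both logarithms are therefore defined on all of ℝ.

**Claim C.1.** *We have $\ell\le u$ on $[x_0,1]$.*

*Proof.* On this interval $\varphi_1=x^2/2$. Also, $\varphi_2=\alpha x^2$ except when $x>\beta/\alpha$, where $\varphi_2=\beta x$. Write $y=1-x$.

*Case I.* With $K=\frac{1+r}2$, the claim says that $(K-x+x^2/2)(K+x+\varphi_2)\ge K^2$. On the quadratic branch, the difference between the two sides is
$$\frac{x^2(1-r-x)^2}{4r}\ge0 .$$
On the linear branch, $x>cr$, so $0\le y\le0.133$. Four times the difference is
$$(5.25r-1)-6.25\,ry+(7.25+r-6.25y)\,y^2 .$$
This is increasing in $r$. At $r=10/49$ it is at least $\frac1{14}-1.28y+6.6y^2$, which has negative discriminant.

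*Case II.* The claim says that $\frac1{16}(1+3y^2)^2(1+3x+3\varphi_2)\ge1$. On the quadratic branch, the difference between the two sides is
$$\tfrac{27}{160}\,x^2\big[(1+y^2)(1-5y)^2+24y^4\big]\ge0 .$$
On the linear branch, again $0\le y\le0.133$, and sixteen times the difference is at least
$$(1+6y^2)(16.75-15.75y)-16\ge0.75-15.75y+87y^2 .$$
This also has negative discriminant.

*Case III.* Only the quadratic branch occurs. Put $w=(x-x^2/2)/0.55$, so that $w\le10/11$ and $w^2\le3.4x^2$. Then
$$(1-w)^{-2}=1+2w+\frac{3-2w}{(1-w)^2}\,w^2\le1+2w+143w^2\le1+\frac{x+150x^2}{0.275},$$
which is the claim. ∎

Define $\psi(x)=\ell(\min(x,1))$ for $x\ge0$, and $\psi(x)=u(\max(x,x_0))$ for $x\le0$. The function $\ell$ is increasing on $(-\infty,0]$ and maximal at $1$. The function $u$ is increasing on $[0,\infty)$ and minimal at $x_0$. Claim C.1 therefore gives $\ell\le\psi\le u$ on all of ℝ.

Differentiating shows that $\psi$ is nondecreasing, with $\psi'(x)\ge1-300|x|$. Its oscillation $H=\ell(1)-u(x_0)$ is bounded by an absolute constant, and $H<1.33$ in Case III.

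### C.2. Proof of Lemma 6.1

Let $P_1,P_2$ witness confusability. For bounded $f$ and $K>0$, the Gibbs variational inequality gives
$$\mathbb E_{P_j}f\le Kt+K\,\mathbb E_{D_j}\big(e^{f/K}-1\big).\tag{8}$$
Apply this to $-\psi(X_1)$ with $K=K_1$, and to $\psi(X_2)$ with $K=K_2$. Using $\ell\le\psi\le u$, the bounds (7) and $\mathbb E_{D_j}X_j=0$, we obtain
$$-\mathbb E_{P_1}\psi(X_1)\le(K_1+1)\,t,\qquad\mathbb E_{P_2}\psi(X_2)\le\big(K_2+2r\max(\alpha r,\beta/c)\big)\,t .$$

Put $\eta=(k_1+k_2)/n\le t/12$. Replacing $P_2$ by $P_1$ in the second bound costs at most $H\eta$. Since $X_2=X_1+\Delta$, adding the two bounds gives
$$\mathbb E_{P_1}\big[\psi(X_1+\Delta)-\psi(X_1)\big]\le Bt+H\eta.\tag{9}$$

By (7), $D_1(|X_1|>t^{1/4})\le2\sqrt t$. Applying (8) to the indicator of this event, with $K=1$, gives $P_1(|X_1|>t^{1/4})=O(\sqrt t)$.

The integrand in (9) is nonnegative. When $|X_1|\le t^{1/4}$, it is at least $(1-600t^{1/4})\min(\Delta,t^{1/4})$. The right side of (9) is $O(t)$, so for small $t$ this minimum equals $\Delta$. Hence
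$$\Delta\le\big(1+O(t^{1/4})\big)(Bt+H\eta).$$

In Case III, $Bt+H\eta\le(1.84+1.33/12)\,t<1.96\,t$. So $\Delta\le2t=a_1$ for small $t$.

In Cases I and II, $Bt=a_1+a_2$ and $t\le2500\,a_j$ for both $j$. Therefore
$$\eta=\sum_j\frac{k_j}L\,t\le2500\sum_j\frac{k_j}L\,a_j .$$
In every case $\Delta\le\sum_j(1+Ct^{1/4}+Ck_j/L)\,a_j$ for an absolute constant $C$, as required. ∎
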